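\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\nul}{\varnothing}
\newcommand{\avg}{\frac{1}{n}\sum_{i}}

\begin{document}

\title{Gibbs Sampling Reaches the Multi-Object Posterior Locally in a Bounded Number of Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the burn-in of the Gibbs sampler for multi-object estimation does not grow with the size of the scene, when the data follow the model and accuracy is measured locally. The results hold for models of bounded interaction range, at any clutter rate and object density. They cover multi-scan data association, extended objects, merged measurements and track-before-detect. From any initial state, the output of the sampler agrees with an exact posterior draw for slightly perturbed data, except on a fraction of the scene that vanishes with the number of sweeps. In a homogeneous scene, the states of one chain at suitable fixed times are locally indistinguishable from independent exact posterior draws, jointly with the data and the ground truth. Their averages approach the Bayes-optimal estimates at linear cost, even when the chain is far from mixed. For the standard model with Poisson births we also obtain an explicit error bound in inhomogeneous scenes, valid for most densities.
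\end{abstract}

\section{Introduction}

Multi-object tracking seeks the number and the trajectories of objects from measurements of unknown origin. The random finite set approach \cite{Mahler} gives the Bayes solution in closed form, for instance as a generalized labeled multi-Bernoulli (GLMB) density \cite{VV13} or a Poisson multi-Bernoulli mixture \cite{PMBM}. These expressions are sums over exponentially many association hypotheses.

Vo, Vo and Hoang \cite{VVH} proposed to explore the hypotheses with a Gibbs sampler \cite{Geman} that updates one label at a time. The approach has since been accelerated \cite{Shim} and extended to multiple scans \cite{VV19}, extended objects \cite{Xia} and generic likelihoods \cite{VV26}. The cost of a sweep is well understood, but the number of sweeps required is not. Proposition~4 of \cite{VVH} gives geometric convergence at a rate set by the least likely two-step transition, whose probability is at most $2^{-P}$ for $P$ labels. A polynomial mixing bound is known for a related single-scan chain \cite{Oh}. The multi-scan guarantees of \cite{Oh,VV19,VV26} give no control as the scene grows. It is argued in \cite{VVH} that burn-in can be ignored, because every distinct sample reduces the truncation error. This leaves open whether an affordable number of sweeps produces good samples.

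Guarantees that are uniform in the problem size exist for algorithms specially built from local computations. They require weak interactions \cite{RvH}, a small fraction of revealed variables \cite{EAM}, or two point sets on a line \cite{FWY}. They do not apply to a Markov chain run on the whole scene, which may settle into a wrong configuration over a large region and stay there.

In this paper we prove that the unmodified sampler is locally accurate after a number of sweeps that is independent of the size of the scene. No assumption of weak interaction, mixing or side information is made. We first bound the relative entropy per site after $T$ sweeps, for any scan order (Theorem~\ref{th:kl}). Small relative entropy per site does not in general imply correct marginals. However, the data come from the model, and the model is driven by independent sources. It follows that the pair (sample, data) has almost the local law of the pair (truth, data). Applying this fact repeatedly, with the sampler's own past counted as data, gives the main result (Theorem~\ref{th:main}): one chain supplies any fixed number of locally exact, independent posterior draws, whenever any algorithm of bounded radius can approximate the local posterior. Homogeneous scenes always meet this condition.

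Several tools are borrowed. Relative entropy as a Lyapunov function for lattice dynamics goes back to Holley \cite{Holley}, and its use for chains that have not mixed is developed in \cite{LMRRW}. Regeneration through a trivial state is adapted from the convergence proof of \cite{VVH}. We also use Marton's inequality \cite{Marton}. Theorem~\ref{th:poisson} adapts the area theorem of coding theory \cite{MMU} in the manner of \cite{EAM}.

Section~\ref{sec:bg} defines the models and the sampler. Section~\ref{sec:main} presents the general results, and Section~\ref{sec:app} applies them to tracking. Section~\ref{sec:concl} concludes, and the longer proofs are in the Appendix.

\section{Background}\label{sec:bg}

Throughout, $\Lambda\subset\mathbb{Z}^d$ is a box with $n$ sites, distances are taken in the supremum norm, and $V_i^s$ is the set of sites of $\Lambda$ within distance $s$ of $i$. We write $x_V=(x_j)_{j\in V}$. Total variation distance is denoted by $\|\cdot\|\in[0,1]$, relative entropy by $D(\cdot\|\cdot)$, entropy by $H$, and mutual information by $I$. All spaces are standard Borel.

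\subsection{Local models}

Each site $i$ carries an unknown $\gamma_i$ and an observation $Z_i$. Typically a site is a cell of space or of space-time, $Z_i$ is what the sensor reports there, and $\gamma_i$ describes an object born there. We write $\pi(\cdot|Z)$ for the posterior of $\gamma$. A model is \emph{local}, with range $r\ge1$ and constant $a$, if the following conditions hold.

\begin{itemize}
\item[(A1)] \emph{Independent sources.} There are independent random elements $\omega_i$, $i\in\Lambda$, such that $(\gamma_i,Z_i)$ is a function of $\omega_{V_i^r}$.
\item[(A2)] \emph{Local factors.} The posterior has the form
\begin{equation}\label{eq:post}
\pi(d\gamma|Z)\propto\prod_i\varphi_i(\gamma_{V_i^r})\prod_i\nu_i(d\gamma_i),
\end{equation}
where the function $\varphi_i\ge0$ and the finite measure $\nu_i$ depend on $Z$ only through $Z_{V_i^r}$.
\item[(A3)] \emph{Objects can be deleted.} Each $\gamma_i$ has a null value $\nul$ with $\nu_i(\{\nul\})=1$. A positive value of $\varphi_i$ stays positive when any of its arguments is replaced by $\nul$. There are functions $e_i\ge1$ of $Z_{V_i^r}$, with $\E e_i^2\le a$, such that $\nu_i$ has mass at most $\exp(e_i)$ and $|\log\varphi_i|\le e_i$ wherever $\varphi_i>0$.
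\end{itemize}

A configuration is \emph{feasible} if all $\varphi_i$ are positive. No parameter is required to be small, and the model may vary from site to site. For $V\subset\Lambda$, let $e(V)$ be the sum of $e_j$ over the sites within distance $3r$ of $V$. The letter $C$ denotes constants that depend only on $d$, $r$ and $a$.

\subsection{The Gibbs sampler}

The conditional law of $\gamma_i$ given the other sites has a density $k_i$ with respect to $\nu_i$, obtained by normalizing $\prod_{j\in V_i^r}\varphi_j$. It involves only sites and data within distance $2r$ of $i$. Put $b_i=\sum_{j\in V_i^r}e_j$. By (A3),
\begin{equation}\label{eq:k}
k_i=0\quad\text{or}\quad \exp(-3b_i)\le k_i\le \exp(3b_i),
\end{equation}
and a positive value of $k_i$ stays positive when any of its arguments is replaced by $\nul$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1. Gibbs}\\
input: $Z$, a feasible $\gamma^{(0)}$, an ordering of $\Lambda$, $T$\\
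output: $\gamma^{(1)},\dots,\gamma^{(T)}$
\smallskip\hrule\smallskip
\noindent for $t=1:T$\\
\hspace*{1em} $x:=\gamma^{(t-1)}$\\
\hspace*{1em} for each $i\in\Lambda$ in order, redraw $x_i$ from $k_i(\cdot|x)\,\nu_i$\\
\hspace*{1em} $\gamma^{(t)}:=x$\\
end
\smallskip\hrule\medskip

The initial state and the ordering may depend on $Z$. We write $q_T(\cdot|Z)$ for the law of $\gamma^{(T)}$.

The \emph{chromatic} sampler \cite{Chrom} starts from the null state and visits the residue classes of sites modulo $2r+1$ in a fixed order. Sites in one class can be updated in parallel. If update $(j,t)$ uses its own uniform random number $U_{j,t}$, then $\gamma_i^{(T)}$ is a function of the $Z_j$ and $U_{j,t}$ with $|j-i|\le CT$ and $t\le T$.

\subsection{Two inequalities}

Let $\mu$ be a product of $m$ probability measures and let $q$ be any law on the same space. By the chain rule, $D(q\|\mu)=\sum_jD_j$, where $D_j$ is the mean divergence of coordinate $j$ given the earlier ones. By convexity, conditioning on fewer coordinates can only decrease $D_j$. Hence, for every set $W$ of coordinates,
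\begin{equation}\label{eq:shearer}
D(q_W\|\mu_W)\le\sum_{j\in W}D_j .
\end{equation}
Marton's inequality \cite{Marton}, \cite[Ch.~8]{BLM} states that $q$ and $\mu$ have a coupling in which the expected number of unequal coordinates is at most $\sqrt{mD(q\|\mu)/2}$.

\section{Accuracy after a bounded number of sweeps}\label{sec:main}

All expectations in this section include the data, which are drawn from the model.

\subsection{Decay of relative entropy}

\begin{theorem}\label{th:kl}
For every local model, initial state and ordering, and every $T\ge2$,
\[
\E D\big(q_T(\cdot|Z)\,\|\,\pi(\cdot|Z)\big)\le Cn(\log T)^{-1/(d+1)}.
\]
\end{theorem}

The proof, given in the Appendix, cuts the box into blocks separated by thin corridors. Given the values that the corridors take before and after a sweep, each block regenerates independently with a probability that does not depend on $n$.

\begin{remark}
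The bound cannot be made polynomial in $1/T$ under (A1)--(A3). Group the sites into adjacent pairs of bits, with null value $0$. Each pair has an observed strength $b$, equal to $L=\log(8T)$ with probability $L^{-2}$ and to $0$ otherwise. Its bits are drawn with weight $\exp(b)$ if they agree and weight $1$ if not. This model is local with $a=4$. A pair with $b=L$ started at $(0,0)$ stays there for $T$ sweeps with probability at least $3/4$, while the posterior probability of $(0,0)$ is at most $1/2$. By Pinsker's inequality the mean relative entropy is at least $n/(16L^2)$.
\end{remark}

\subsection{Backward error}

Put $\varepsilon(T)=(\log T)^{-1/(2d+2)}$. The next result says that the sampler solves a nearby problem almost exactly.

\begin{proposition}\label{pr:back}
The pair $(\gamma^{(T)},Z)$ can be coupled with a pair $(\gamma',Z')$ drawn from the model so that the expected number of sites where they differ is at most $Cn\varepsilon(T)$. Consequently, for every $R\ge1$, the laws of $(\gamma^{(T)},Z)$ and $(\gamma,Z)$ restricted to $V_i^R$ are at total variation distance at most $CR^d\varepsilon(T)$, on average over $i$.
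\end{proposition}

\textbf{Proof}: The laws of $(\gamma^{(T)},Z)$ and $(\gamma,Z)$ have the same $Z$-marginal. Their relative entropy is therefore the quantity in Theorem~\ref{th:kl}, which is at most $Cn\varepsilon(T)^2$. Given $(\gamma^{(T)},Z)$, draw $\omega$ from the model's conditional law of the sources given that value of $(\gamma,Z)$. The resulting law of $\omega$ has the same relative entropy with respect to the product law in (A1). Marton's inequality couples the two so that at most $Cn\varepsilon(T)$ sources differ on average. Each source affects at most $(2r+1)^d$ sites, and each site lies in at most $(2R+1)^d$ windows $V_i^R$. $\square$

A single sample thus competes with every local estimator, without any knowledge of that estimator.

\begin{corollary}\label{co:two}
Let $f_i(\gamma)$ depend only on $\gamma_{V_i^R}$, let $\hat f_i$ be any function of $Z_{V_i^R}$, and let both take values in a space with a metric $\mathsf{d}\le1$. Then
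\begin{multline*}
\avg\E\,\mathsf{d}\big(f_i(\gamma^{(T)}),f_i(\gamma)\big)\\
\le\frac2n\sum_i\E\,\mathsf{d}\big(\hat f_i,f_i(\gamma)\big)+CR^d\varepsilon(T).
\end{multline*}
\end{corollary}

\textbf{Proof}: Apply the triangle inequality through $\hat f_i$. By Proposition~\ref{pr:back}, $\gamma^{(T)}$ can be replaced by $\gamma$ in the term $\mathsf{d}(f_i(\gamma^{(T)}),\hat f_i)$. $\square$

\subsection{Comparison with exact posterior draws}

Fix a window radius $s$ and times $0=T_0<T_1<\dots<T_J$, with gaps of at least $2$. Let $\mathcal{L}_i$ be the law of the restriction to $V_i^s$ of
\[
\big(Z,\ \gamma,\ \gamma^{(T_1)},\dots,\gamma^{(T_J)}\big),
\]
where $\gamma$ is the ground truth. Let $\mathcal{L}_i^*$ be the corresponding law when the $J$ states of the chain are replaced by exact draws from $\pi(\cdot|Z)$, independent of each other and of $\gamma$ given $Z$. The \emph{local error} is
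\[
\mathcal{E}=\avg\|\mathcal{L}_i-\mathcal{L}_i^*\|.
\]
It bounds the change in any local performance measure with values in $[0,1]$. The value of distant data is measured by
\[
\delta_s(\rho)=\avg\E\big\|\pi(\gamma_{V_i^s}\in\cdot\,|Z)-\Pb(\gamma_{V_i^s}\in\cdot\,|Z_{V_i^\rho})\big\| .
\]

\begin{theorem}\label{th:main}
For every local model and every $\rho\ge\max(s,1)$, the chromatic sampler satisfies
\[
\mathcal{E}\le(2J+2)\delta_s(\rho)+C\sum_{k=1}^J(\rho+T_{k-1})^d\,\varepsilon(T_k-T_{k-1}).
\]
For $J=1$ the bound holds for every initial state and ordering.
\end{theorem}

The proof is in the Appendix. The sum can be made arbitrarily small by choosing $T_1,T_2,\dots$ in turn, and this choice does not involve $n$.

Smallness of $\delta_s(\rho)$ is necessary for any algorithm of radius $\rho$ to reproduce the local posterior. Indeed, suppose that a law $h_i$ is computed from $Z_{V_i^\rho}$. The second law in the definition of $\delta_s(\rho)$ is the conditional expectation of the first, so convexity gives
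\[
\avg\E\|\pi(\gamma_{V_i^s}\in\cdot\,|Z)-h_i\|\ge\delta_s(\rho)/2 .
\]
In this sense the Gibbs sampler succeeds whenever any local algorithm does.

\subsection{Homogeneous scenes}

Consider a family of local models, one for each box, with common $r$ and $a$. We call it \emph{homogeneous} if there is a stationary field $(\gamma_i^\infty,Z_i^\infty)_{i\in\mathbb{Z}^d}$ with two properties. For each $\Lambda$, the data $Z$ are a function of $Z^\infty_\Lambda$. Moreover, $(\gamma_i,Z_i)=(\gamma_i^\infty,Z_i^\infty)$ at all sites farther than $2r$ from the complement of $\Lambda$. This describes a sensor that views part of an unbounded, statistically uniform scene.

\begin{lemma}\label{le:hom}
In a homogeneous family, $\delta_s(\rho)\le\alpha_s(\rho)+C\rho/L$ for $\rho\ge s+r$, where $L$ is the shortest side of $\Lambda$, and $\alpha_s(\rho)\to0$ as $\rho\to\infty$ and does not depend on $\Lambda$.
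\end{lemma}

The proof is in the Appendix.

\begin{corollary}\label{co:bayes}
For every homogeneous family and all $s$, $J$ and $\epsilon>0$, there are fixed times $T_1<\dots<T_J$ such that the chromatic sampler has $\mathcal{E}\le\epsilon$ on all boxes with sufficiently long sides. If $f_i\in[0,1]$ depends only on $(\gamma,Z)$ in $V_i^s$, and $\bar f_i=J^{-1}\sum_kf_i(\gamma^{(T_k)},Z)$, then
\[
\avg\E\big(\bar f_i-\E[f_i|Z]\big)^2\le\frac1{4J}+\epsilon .
\]
\end{corollary}

\textbf{Proof}: The first claim follows from Theorem~\ref{th:main} and Lemma~\ref{le:hom}, choosing first $\rho$ and then the times. The chain is independent of $\gamma$ given $Z$, so
\[
\E(\bar f_i-\E[f_i|Z])^2=\E(\bar f_i-f_i)^2-\E(f_i-\E[f_i|Z])^2 .
\]
The same identity holds for exact draws, for which the left side is at most $1/(4J)$. The first term on the right changes by at most $\|\mathcal{L}_i-\mathcal{L}_i^*\|$ between the two cases, and the second does not change. $\square$

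Here $\E[f_i|Z]$ is the exact Bayes estimate based on all the data, such as an existence or association probability. It is approximated with $T_Jn$ site updates, and in a number of parallel rounds independent of $n$.

\begin{remark}
Corollary~\ref{co:bayes} is not a mixing result. Uniform random signs on a grid, observed through noisy products along the edges, form a homogeneous family. At low noise and for $d\ge2$, distant signs remain correlated under the posterior \cite{AMMSS}, although each has posterior mean zero. After $T$ chromatic sweeps, signs more than $CT$ apart are independent given $Z$. So no bounded number of sweeps brings $q_T$ arbitrarily close to $\pi$ in total variation. The corollary applies nevertheless.
\end{remark}

\section{Application to multi-object models}\label{sec:app}

We identify sites with unit cells of the surveillance region. The scan index is either a mark of the measurement, for a window of fixed length, or one of the $d$ coordinates. In the second case the constants do not depend on the number of scans.

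\subsection{Labeled multi-Bernoulli births}

Assign the labels to distinct sites. Labels evolve and are detected independently, and each fails to be born with probability bounded below. Assume that a label produces a bounded number of detections, all in cells within distance $r$ of its site. Assume also that the single-object likelihoods are bounded, and that the Poisson clutter intensity is bounded above and below on the field of view. Multiple sensors and extended objects are allowed.

Let $\omega_i$ consist of the history and detections of label $i$ and the clutter in cell $i$. Let $\gamma_i$ record the lifespan of the label and its set of detections, with $\nul$ meaning that it is never born. Then (A1) holds. The posterior has the form \eqref{eq:post}, where $\nu_i$ gives each value of $\gamma_i$ its usual track weight divided by the weight of $\nul$. The factor $\varphi_i$ is the indicator that no measurement in cell $i$ is used twice.

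If $N_i$ measurements lie within range of site $i$, the mass of $\nu_i$ is at most $c^{1+N_i}$ for a model constant $c$. This gives (A3). An update examines at most $2^{N_i}$ detection sets, a number with bounded mean, so a sweep has expected cost $O(n)$. For one scan, with predicted tracks in the role of births, Algorithm~1 is the sampler of \cite{VVH}. For several scans it redraws the whole association history of one label at a time.

If all sites have identical labels up to translation, the clutter is uniform, and the sensor views the cells farther than $r$ from the complement of $\Lambda$, then the family is homogeneous.

\subsection{Merged and superpositional measurements}

Now let $\gamma_i$ be the trajectory of label $i$, or $\nul$, and let $\nu_i$ be its prior divided by the probability of $\nul$, which is again bounded below. Suppose that the $Z_j$ are independent given $\gamma$, and that the law of $Z_j$ depends only on labels within distance $r$. Let $\varphi_j$ be the likelihood ratio of $Z_j$ against the empty scene. Then (A1) and (A2) hold, and (A3) reduces to a moment bound on $\sup|\log\varphi_j|$.

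For pixels with bounded signals in Gaussian noise, this supremum is at most a constant times $1+|Z_j|$. For a resolution cell in which all objects present merge into at most one detection,
\[
\varphi_j=1-p_D+p_D\sum_{z\in Z_j}g(z)/\kappa(z).
\]
Here $\kappa$ is the clutter intensity, while $p_D$ and $g$ depend on the objects in the cell. The bound holds if $1-p_D$ and $\kappa$ are bounded below and $g$ and $\kappa$ are bounded above. The results therefore cover the extensions to extended objects and merged measurements suggested in \cite{VVH}. For continuous trajectories they presume exact draws from the single-label conditionals.

\subsection{Poisson births}

The gaps required by Theorem~\ref{th:main} grow very quickly with $k$, and Lemma~\ref{le:hom} gives no rate. For the standard model with Poisson births, both drawbacks disappear at most densities, and homogeneity is not needed.

Call a \emph{track} the nonempty set of measurements generated by one object, or a single clutter point. The tracks form a Poisson process. We write its intensity, with respect to the set integral, as $e^\theta\eta(\tau)$, so that $\theta$ scales the birth and clutter rates together. The posterior weight of a partition of the measurements is $\prod_\tau e^\theta\eta(\tau)$, as in \cite{PMBM}.

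Assume that tracks have diameter at most $1$ and at most $a_0$ elements, and that each cell has volume at most $a_0$ in measurement space. Assume also that $\eta\le a_0$ and $\eta(\{z\})\ge1/a_0$. Otherwise $\eta$ is arbitrary.

Anchor each track at the lexicographically first cell that it meets. Let $\omega_i$ be the set of tracks anchored at $i$, and let $\gamma_i$ consist of those with at least two elements. The measure $\nu_i$ gives a family of disjoint tracks the product of their weights, divided by the singleton weights of their elements. The factor $\varphi_i$ again forbids double use. The model is local with $r=1$ and $e_i$ of order $(1+N_i)^2$, uniformly for $\theta\in[0,2]$. An update takes $O(3^{N_i})$ operations by dynamic programming over subsets, which has bounded mean.

\begin{theorem}\label{th:poisson}
For every such $\eta$, every initial state and ordering, and every $T\ge2$,
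\begin{multline*}
\int_0^1\avg\E_\theta\big\|q_T(\gamma_i\in\cdot\,|Z)-\pi(\gamma_i\in\cdot\,|Z)\big\|\,d\theta\\
\le C(\log T)^{-1/((2d+2)(4d+1))},
\end{multline*}
where $C$ depends only on $d$ and $a_0$.
\end{theorem}

The proof is in the Appendix. By Markov's inequality, $\exp(\mathrm{poly}(1/\epsilon))$ sweeps give mean error at most $\epsilon$ for all $\theta\in[0,1]$ outside a set of measure $\epsilon$. Independent runs of that one length then estimate the exact association probabilities.

\section{Conclusions}\label{sec:concl}

This paper showed that Gibbs sampling computes local features of the multi-object posterior in a number of sweeps independent of the size of the scene. This holds for every homogeneous local model, and more generally whenever distant data have little value. In every local model, one sample is within a factor of two of any local estimator, up to a vanishing term.

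The guarantees have limits. They are averages over sites and over data drawn from the model. They concern the samples themselves, and not the truncated mixture obtained by reweighting distinct samples. The range must be bounded, so Gaussian tails and lifetimes have to be truncated in the model. The sweep counts are far larger than those used in practice: for $J$ draws, Theorem~\ref{th:main} requires a tower of $J$ exponentials. Finding conditions under which polynomially many sweeps in $1/\epsilon$ suffice is a natural next step.

\section{Appendix: Mathematical Proofs}

\textbf{Proof of Theorem \ref{th:kl}:}

\emph{Step 1: blocks.} Fix an integer $\ell>4r$ and number the sites from a corner of $\Lambda$, starting at $0$. Let $S_0$ be the set of sites with some coordinate congruent modulo $\ell$ to one of $\ell-4r,\dots,\ell-1$. Then $|S_0|\le4rdn/\ell$. The other sites form boxes, called \emph{blocks}, with at most $\ell^d$ sites each and at mutual distance greater than $4r$.

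Call a block $B$ \emph{heavy} if $e(B)>\ell^{d+1}$, and \emph{light} otherwise. Let $S$ be the union of $S_0$ and the heavy blocks. Since $\E e(B)^2\le C|B|^2$,
\begin{equation}\label{eq:eS}
\E e(S)\le C|S_0|+\sum_B\frac{\E e(B)^2}{\ell^{d+1}}\le\frac{Cn}{\ell}.
\end{equation}

Now fix $Z$ and put $\mathcal{D}_t=D(q_t\|\pi)$. Let $t\ge1$, and let $x$ and $x'$ be the states before and after sweep $t+1$. Write $Q$ for their joint law in the algorithm, and $P$ for their joint law when $x\sim\pi$. Under $P$ we also have $x'\sim\pi$. Put $\sigma=(x_S,x'_S)$, and let $\mathcal{D}_\sigma$ be the relative entropy between its laws under $Q$ and $P$.

\emph{Step 2: regeneration.} The density of $(x,x')$ under $P$ is a product of factors $\varphi_i$ and $k_i$. Each of them involves at most one block. Hence, under $P$ and given $\sigma$, the variables $x_B$ of the light blocks are independent. Under both laws, given $(x,\sigma)$, the $x'_B$ are drawn independently from the same kernels $K_B(\cdot|x_B,\sigma)$.

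The density of $K_B$ with respect to $\prod_{i\in B}\nu_i$ is proportional to the product of the $k_i$ with $i$ within distance $2r$ of $B$. For almost every $(x,\sigma)$ this product is positive for some $x'_B$. It is then positive when $x'_B$ is null. By \eqref{eq:k} and the bound on the masses of the $\nu_i$,
\[
K_B(\text{null}\,|x_B,\sigma)\ge\exp(-Ce(B))\ge\beta:=\exp(-C\ell^{d+1}).
\]

So the new block values can be generated as follows. Choose a set $W$ containing each light block independently with probability $1-\beta$. Set the blocks outside $W$ to null, and apply a residual kernel to each $x_B$ with $B\in W$. Given $\sigma$, the result depends on $x$ only through $x_W$. By data processing and \eqref{eq:shearer}, the conditional relative entropy of $x'$ given $\sigma$ is at most $1-\beta$ times that of $x$ given $\sigma$.

The pair $(x,\sigma)$ has relative entropy $\mathcal{D}_t$, because it is generated from $x$ by the same kernel under both laws. The chain rule gives
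\begin{equation}\label{eq:contr}
\mathcal{D}_{t+1}\le\mathcal{D}_\sigma+(1-\beta)(\mathcal{D}_t-\mathcal{D}_\sigma)
=(1-\beta)\mathcal{D}_t+\beta\mathcal{D}_\sigma .
\end{equation}

\emph{Step 3: the corridors.} We claim that $\mathcal{D}_\sigma\le Ce(S)$. Densities of $\sigma$ are taken with respect to two copies of $\prod_{i\in S}\nu_i$. Under $Q$, the coordinates of $\sigma$ are drawn during sweeps $t$ and $t+1$, each with conditional density at most $\exp(3b_i)$ given the past. So the density of $\sigma$ is at most $\exp(Ce(S))$.

For a lower bound under $P$, take a value $(y,y')$ of $\sigma$ that comes from some sweep of positive density with a feasible start. This covers $Q$-almost all values. Let $V$ be the set of sites outside $S$ within distance $2r$ of $S$. Every factor $\varphi_j$ or $k_i$ that involves the value at a site of $S$ as an argument of $\varphi_j$, or as the site being updated, involves only sites of $S\cup V$.

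Condition on $x$ outside $S\cup V$. The configuration with $x_S=y$ and $x_V$ null is feasible by (A3), and its conditional density is at least $\exp(-3e(S))$. Now run the sweep, requiring the sites of $V$ to stay null and the sites of $S$ to take the values $y'$. Each required outcome has positive density, by the deletion property of the $k_i$. By \eqref{eq:k} this density is at least $\exp(-3b_i)$, whatever happens at the other sites. Hence the density of $(y,y')$ under $P$ is at least $\exp(-Ce(S))$, which proves the claim.

\emph{Step 4.} With respect to $\prod_i\nu_i$, the density of $q_1$ is at most $\exp(Ce(\Lambda))$. That of $\pi$ is at least $\exp(-3e(\Lambda))$ on feasible states. Thus $\mathcal{D}_1\le Ce(\Lambda)$. Iterating \eqref{eq:contr} and using \eqref{eq:eS},
\[
\E\mathcal{D}_T\le Cn/\ell+Cn\exp(-\beta(T-1)).
\]
Take $\ell=\lfloor c(\log T)^{1/(d+1)}\rfloor$, with $c$ so small that $\beta\ge T^{-1/2}$. This proves the theorem if $\ell>4r$. Otherwise $T$ is bounded, and $\mathcal{D}_T\le\mathcal{D}_1$ suffices. $\square$

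\medskip

\textbf{Proof of Theorem \ref{th:main}:} Let $g_i=\Pb(\gamma_{V_i^s}\in\cdot\,|Z_{V_i^\rho})$, and let $\delta_i$ be the $i$th term in the definition of $\delta_s(\rho)$. For $0\le k\le J$, define a law $\mathcal{H}_i^k$ on the window $V_i^s$ as follows. Keep $Z$ and $\gamma^{(T_1)},\dots,\gamma^{(T_k)}$. Replace the truth and the later samples by draws from $g_i$ that are independent of each other and of the chain, given $Z$.

Given $Z$ and the chain, the truth has law $\pi(\cdot|Z)$. Therefore
\[
\|\mathcal{L}_i-\mathcal{H}_i^J\|\le\delta_i,\qquad
\|\mathcal{H}_i^0-\mathcal{L}_i^*\|\le(J+1)\delta_i .
\]

To compare $\mathcal{H}_i^k$ with $\mathcal{H}_i^{k-1}$, enlarge the data to
\[
Y_j=\big(Z_j,(U_{j,t})_{t\le T_{k-1}}\big).
\]
Adjoin the same random numbers to $\omega_j$. Then $(\gamma,Y)$ is a local model with the same posterior and the same constants. The state $\gamma^{(T_{k-1})}$ is a function of $Y$, and $\gamma^{(T_k)}$ results from $T_k-T_{k-1}$ sweeps started there. Proposition~\ref{pr:back} allows any initial state, so it applies to $(\gamma^{(T_k)},Y)$.

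Take $R=C(\rho+T_{k-1})$ large enough that $Y_{V_i^R}$ determines $g_i$ and the first $k-1$ samples on $V_i^s$. Then $\mathcal{H}_i^k$ is the image, under a fixed Markov kernel, of the law of $(\gamma^{(T_k)},Y)$ restricted to $V_i^R$. Replacing $\gamma^{(T_k)}$ by $\gamma$ changes this image by at most $CR^d\varepsilon(T_k-T_{k-1})$, on average over $i$. Given $Y$, the law of $\gamma$ is $\pi(\cdot|Z)$. Replacing it in turn by a draw from $g_i$ costs at most $\delta_i$, and produces $\mathcal{H}_i^{k-1}$.

Summing over $k$ gives the bound. When $J=1$ there are no earlier samples, so the chromatic order and the null start are not used. $\square$

\medskip

\textbf{Proof of Lemma \ref{le:hom}:} Let $V$ be the ball of radius $s$ about the origin, and let $Z^\infty_{[\rho]}$ be the data in the ball of radius $\rho$. The quantity
\[
I_\rho=I\big(\gamma^\infty_V;Z^\infty_{[\rho]}\,\big|\,Z^\infty_{[s+r]}\big)
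\]
is nondecreasing in $\rho$. To bound it, take a box that contains the ball of radius $\rho+2r$. By (A3), the posterior of $\gamma_V$ in that box has density at most $\exp(3e(V))$ with respect to the normalized product of the $\nu_j$, $j\in V$. This reference law is a function of $Z^\infty_{[s+r]}$. Hence $I_\rho\le3\E e(V)\le C(s+1)^d$, and $I_\rho$ has a finite limit $I_\infty$.

Now let $\Lambda$ be any box, and let $i$ be farther than $\rho+2r$ from its complement. The data $Z$ are a function of finitely many $Z_j^\infty$, and they include $Z^\infty_{V_i^\rho}$. By stationarity and the chain rule,
\[
I(\gamma_{V_i^s};Z\,|Z_{V_i^\rho})\le I_\infty-I_\rho .
\]
Pinsker's inequality gives $\delta_i\le\alpha_s(\rho):=\sqrt{(I_\infty-I_\rho)/2}$. The remaining sites form a fraction at most $C\rho/L$ of $\Lambda$. $\square$

\medskip

The last proof uses a form of the area theorem. Let $h(x)=-x\log x$.

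\begin{lemma}\label{le:area}
Let $\zeta$ be a random subset of a finite set, with $N=\E|\zeta|$. Reveal each element of $\zeta$ at an independent exponential time of mean $1$, and let $U_t$ be the set revealed by time $t$. Put $p_t(\tau)=\Pb(\tau\in\zeta\setminus U_t\,|U_t)$ and $H_t=\E\sum_\tau h(p_t(\tau))$. Then
\[
t(H_t-tN)\le I(\zeta;U_t)\le t(H_0+tN).
\]
\end{lemma}

\textbf{Proof}: Given $U_v$, each earlier set $U_u$ is a thinning of $U_v$ that is independent of $\zeta$. So
\[
I(\zeta;U_{t+\epsilon})-I(\zeta;U_t)=I(\zeta;U_{t+\epsilon}|U_t).
\]
Given $U_t$, the newly revealed set equals $\{\tau\}$ with probability $\epsilon p_t(\tau)+O(\epsilon^2)$, and has two or more elements with probability $O(\epsilon^2)$. Its entropy is therefore
\[
\sum_\tau\big[h(\epsilon p_t(\tau))+\epsilon p_t(\tau)\big]+o(\epsilon).
\]
Given $\zeta$ as well, its mean entropy is $\sum_\tau p_t(\tau)[h(\epsilon)+\epsilon]+o(\epsilon)$. The difference is $\epsilon\sum_\tau h(p_t(\tau))+o(\epsilon)$. Both $I(\zeta;U_t)$ and $H_t$ are continuous in $t$, so $I(\zeta;U_t)=\int_0^tH_u\,du$.

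For $u<v$ we have $\E[p_v(\tau)|U_u]=e^{-(v-u)}p_u(\tau)$. Also $h(e^{-w}x)\le h(x)+wx$ for $x\in[0,1]$ and $w\ge0$. Jensen's inequality gives $H_v\le H_u+(v-u)N$, and both bounds follow. $\square$

\medskip

\textbf{Proof of Theorem \ref{th:poisson}:} We use the corridors $S_0$ and the blocks from the proof of Theorem~\ref{th:kl}, with a new value of $\ell$. For $i$ in a block $B$, put
\[
w_i=\pi(\gamma_i\in\cdot\,|Z,\gamma_{S_0}),\qquad g_i=\Pb(\gamma_i\in\cdot\,|Z_B),
\]
and let $\Delta=n^{-1}\sum_{i\notin S_0}\E\|w_i-g_i\|$.

\emph{Step 1: reduction to $\Delta$.} Under $\pi$, the blocks are independent given $\gamma_{S_0}$. Let $\mathcal{D}_B$ be the mean relative entropy between the laws of $\gamma_B$ given $(Z,\gamma_{S_0})$ under $q_T$ and under $\pi$. The chain rule, \eqref{eq:shearer} and Theorem~\ref{th:kl} give $\sum_B\mathcal{D}_B\le Cn\varepsilon(T)^2$. By the Pinsker and Cauchy--Schwarz inequalities,
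\[
\sum_{i\notin S_0}\E_q\|q_T(\gamma_i\in\cdot\,|Z,\gamma_{S_0})-w_i\|\le C\ell^{d/2}n\varepsilon(T),
\]
where $\E_q$ refers to the law of $(\gamma^{(T)},Z)$.

Next, $\|w_i-g_i\|$ is a function of $(\gamma,Z)$ within distance $C\ell$ of $i$. By Proposition~\ref{pr:back}, its average under $\E_q$ is at most $\Delta+C\ell^d\varepsilon(T)$. Since $g_i$ depends only on $Z$, we may average over $\gamma_{S_0}$ by convexity. This shows that $q_T(\gamma_i\in\cdot\,|Z)$ is within $\Delta+C\ell^d\varepsilon(T)$ of $g_i$ on average. Likewise $\pi(\gamma_i\in\cdot\,|Z)$ is within $\Delta$ of $g_i$. Adding the sites of $S_0$, the integrand of the theorem is at most
\begin{equation}\label{eq:red}
2\Delta+C/\ell+C\ell^d\varepsilon(T).
\end{equation}

\emph{Step 2: single tracks.} Fix a block $B$, and let $\partial B$ be its sites within distance $1$ of $\Lambda\setminus B$. Note that $\sum_B|\partial B|\le Cn/\ell$. Let $\zeta$ be the set of tracks contained in $B$, let $Y^\circ$ be their union, and let $Y=Z_B$. The other tracks are independent of $\zeta$. Define
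\begin{align*}
p(\tau)&=\Pb(\tau\in\zeta|Y^\circ),&\Psi(\theta)&=\E\textstyle\sum_\tau h(p(\tau)),\\
g(\tau)&=\Pb(\tau\in\zeta|Y),&\Phi(\theta)&=\E\textstyle\sum_\tau h(g(\tau)).
\end{align*}
The track containing a given measurement is a subset of the measurements in adjacent cells. Bounding its entropy by their number gives $0\le\Psi\le C|B|$. Since $g(\tau)=\E[p(\tau)|Y]$,
\[
\Phi-\Psi=\E\sum_\tau\Big[p\log\frac pg-p+g\Big]\ge\E\sum_\tau(\sqrt p-\sqrt g)^2 .
\]
Using $(p-g)^+\le2\sqrt p\,|\sqrt p-\sqrt g|$ and $\E|\zeta|\le C|B|$, we get
\begin{equation}\label{eq:pg}
\E\sum_\tau(p-g)^+\le C\sqrt{|B|(\Phi-\Psi)} .
\end{equation}

Let $0<t\le1$. Raise the parameter of the tracks contained in $B$ to $\theta+t$, leaving the others at $\theta$, and reveal the elements of $\zeta$ as in Lemma~\ref{le:area}. The unrevealed tracks form the model with parameter $\theta$, independently of $U_t$. Apply the lemma given $Y$ for a lower bound, and given $Y^\circ$ for an upper bound:
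\begin{align*}
t\Phi(\theta)-Ct^2|B|&\le I(\zeta;U_t|Y)\\
&\le H(Y^\circ|Y)+I(\zeta;U_t|Y^\circ)\\
&\le C|\partial B|+t\Psi(\theta+t)+Ct^2|B| .
\end{align*}
The middle line uses the independence of $Y\setminus Y^\circ$ from $(\zeta,U_t)$. The last uses the fact that $Y\setminus Y^\circ$ lies in the cells of $\partial B$, so that one bit per measurement there specifies it.

Divide by $t$ and integrate over $\theta$. As $\int_0^1[\Psi(\theta+t)-\Psi(\theta)]\,d\theta\le Ct|B|$, the choice $t=\ell^{-1/2}$ gives
\begin{equation}\label{eq:area}
\int_0^1\sum_B(\Phi-\Psi)\,d\theta\le Cn\Big(t+\frac1{t\ell}\Big)\le\frac{Cn}{\sqrt\ell}.
\end{equation}

\emph{Step 3: all tracks of a cell.} We use the Mecke equation \cite[Ch.~4]{LP}. For a Poisson process $X$ with finite nonatomic intensity $\mu$, and for $G\ge0$, it states that
\[
\E\sum_{\sigma\subset X}G(\sigma,X\setminus\sigma)=\sum_{k\ge0}\frac1{k!}\int\E G(\{\tau_1,\dots,\tau_k\},X)\,d\mu^k .
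\]
Let $X$ be the process of all tracks, and let $f$ be the density of $Y$ with respect to the set integral. For disjoint tracks $\tau_1,\dots,\tau_k\subset Y$, the equation gives
\[
\Pb(\tau_1,\dots,\tau_k\in\zeta\,|Y)=\frac{f(Y\setminus\bigcup_j\tau_j)}{f(Y)}\prod_je^\theta\eta(\tau_j).
\]
This telescopes into the product of the $g(\tau_j)$, each evaluated on the data that remain after removing $\tau_1,\dots,\tau_{j-1}$. The same holds for $Y^\circ$ and $p$.

Let $i\in B\setminus\partial B$, and let $\zeta_i\subset\zeta$ be the set of tracks that meet cell $i$. Let $P^\circ$ and $P$ be its laws given $Y^\circ$ and given $Y$. The set $\zeta_i$ determines $\gamma_i$. Also, $P^\circ$ is its law given $Z$ and all the tracks outside $\zeta$, and these determine $\gamma_{S_0}$. By convexity,
\[
\E\|w_i-g_i\|\le\E\|P^\circ-P\|=\E\big(1-P(\zeta_i)/P^\circ(\zeta_i)\big)^+ .
\]

A possible value $\sigma$ of $\zeta_i$ covers all measurements of cell $i$, so the event $\zeta_i=\sigma$ is the event $\sigma\subset\zeta$. The ratio above is therefore a product of ratios $g/p$, evaluated after successive removals. Put
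\[
F(X)=\sum_{\tau\in\zeta_i}\big(1-g(\tau)/p(\tau)\big)^+ .
\]
The inequality $1-\prod_jx_j\le\sum_j(1-x_j)^+$ for $x_j\ge0$, followed by the Mecke equation, gives
\begin{align*}
\E\|P^\circ-P\|&\le\E\sum_{\sigma\subset\zeta_i}F(X\setminus\sigma)=\exp(\E|\zeta_i|)\,\E F(X)\\
&\le C\,\E\sum_{\tau\text{ meets cell }i}\big(p(\tau)-g(\tau)\big)^+ .
\end{align*}

\emph{Step 4.} A track meets at most $2^d$ cells. Sum the last bound over $i$ and $B$, and apply \eqref{eq:pg}, \eqref{eq:area} and the Cauchy--Schwarz inequality. The sites of the sets $\partial B$ add at most $C/\ell$. Hence $\int_0^1\Delta\,d\theta\le C\ell^{-1/4}$. Taking $\ell=\lfloor\varepsilon(T)^{-4/(4d+1)}\rfloor$ in \eqref{eq:red} proves the theorem. If this $\ell$ is at most $4r$, the claim is trivial for a large enough $C$. $\square$

\end{document}
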